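# How Many Statistics Does Task-Relatedness Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Task-relatedness (Mehra, Zhang and Hamm, 2024) bounds the loss on a target task by a reference loss, a label mismatch and a Wasserstein distance. Its fast version replaces that distance by differences of means and covariances, without a guarantee. We determine how much such a replacement must lose. Let $s$ be the Lipschitz constant of the loss times the radius of the features. If class-wise moments agree up to order $k$, the bound survives with a residual $O(s^2/(k+s))$, in any dimension and for any number of classes. For all $k\le s^{2-o(1)}$, we construct tasks showing that this is optimal up to a factor $s^{o(1)}$. Adding any $2^k$ other statistics, or any bounded kernel, does not help. In these tasks a linear classifier nearly solves the reference, while the target labels are independent of the features. We also show that the residual collapses to $e^{-\Omega(k/s)}$ once $k\gtrsim s^2\log K$, where $K$ is the number of reference classes. Thus multiclass transfer needs moments of order $s^{2-o(1)}$, whereas order $s$ suffices for two classes.

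## 1 Introduction

Transfer learning fits a classifier on the representations of a pre-trained encoder. Mehra, Zhang and Hamm [1] explain its performance through a reference task. They transform the class prior, labels and features of that task, and charge the remaining difference from the target to a Wasserstein distance.

This distance is costly to compute and hard to estimate in high dimension. For model selection, [1, Sec. 4.3] therefore substitutes mean and covariance matching, so that only statistics of the two tasks are needed. Their theorem does not cover this substitution, and they leave the analysis of other divergences open.

We ask how good a bound computed from statistics can be. The answer depends on $s=\tau\rho$, where $\tau$ is the Lipschitz constant of the loss and $\rho$ is the radius of the features. Our contributions are:

- We prove a moment version of the task-relatedness bound with residual $O(s^2/k)$, independent of the dimension and of the number of classes.
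- We prove that this residual is optimal up to a factor $\exp(O((\log\log s)^2))$. The lower bound holds against arbitrary statistics and kernels.
- We locate an abrupt transition. For tasks with $\exp(s^{o(1)})$ classes, the residual can exceed $1/2$ at order $s^{2-o(1)}$, and it is below $e^{-s}$ at order $s^{2+o(1)}$.

## 2 Related Work

**Analyses of transfer.** The bound in [1] extends the conditional entropy bound of Tran et al. [2]. Zellinger et al. [3] prove moment-based adaptation bounds under smoothness assumptions on the densities. Our only assumption on the feature distributions is boundedness.

**Polynomial and kernel approximation.** For two classes, Jackson's theorem gives a residual $O(s/k)$. Kernel upper and lower bounds for binary classifiers appear in [4, 5]. The multivariate Jackson theorem [6] gives $O(\min\{d,K\}s/k)$ in dimension $d$. Chandrasekaran et al. [7] use uniform approximation to certify performance under distribution shift. For Lipschitz networks, their exponent grows polynomially with the number of first-layer units. Our Theorem 1 has no dependence on $d$ or $K$, and Theorem 2 depends only on $\log K$.

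**Approximate degree.** Distributions with equal low-order moments are dual to polynomial approximation and can be viewed as secret sharing schemes [8]. Bun and Thaler [9] and Sherstov [10] construct DNF formulas of nearly linear approximate degree, which in effect hide one bit. These are the results closest to our lower bound.

Our Lemma 3 adapts the amplification step of [9], including its ingredients from [11, 12, 13]. We make it hide many bits at essentially the same length, with disjoint short certificates. This is what yields the rate $s^2/k$, since independent copies of a one-bit construction give only $s/\sqrt k$. We also use the pattern matrix method [14] and isolation by random weights [15].

## 3 Analysis of task-relatedness computed from statistics

**Problem setting and notations.** We follow [1]. The reference task $R$ and the target task $T$ have $K_R\ge K_T\ge2$ classes and features $z\in\mathbb R^d$. The loss $\ell$ is cross-entropy, and $\mathcal L_P(h)$ is the expected loss of $h$ on task $P$.

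The task $R'''$ is obtained from $R$ by re-weighting the classes by $C(y)$, mapping the labels through a column-stochastic matrix $B$, and applying an invertible linear map $A$ to the features. A linear softmax classifier $h_R$ becomes
$$h_{R'''}(z)=Bh_R(A^{-1}z)=B\,\mathrm{softmax}\big((a_j\cdot z+\beta_j)_{j\le K_R}\big).$$
Theorem 1 of [1] states that
$$\mathcal L_{R'''}(h_{R'''})\le \mathcal B:=\mathbb E_{P_R}[C(y)\ell(h_R(z),y)]+H(\mathcal Y_{R''}\mid\mathcal Y_{R'}).\tag{1}$$
The last term, the label mismatch, is the entropy of the mapped label given the re-weighted reference label.

Transferability is $\mathcal L_T^*=\inf_{h\in\mathcal H}\mathcal L_T(h)$. As in [1, App. A.5], $\mathcal H$ must contain $h_{R'''}$. When $B$ is a permutation, the linear classifiers suffice. Our lower bounds hold for every $\mathcal H$.

**Assumption 1.** (i) $\|a_i-a_j\|\le\tau$ for all $i,j$. (ii) The features of $R'''$ and $T$ have norm at most $\rho$. (iii) $P_T(y)=P_{R'''}(y)$.

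Condition (i) says that the loss of $h_R\circ A^{-1}$ is $\tau$-Lipschitz. The main bound of [1] is $\mathcal L_T^*\le\mathcal B+\tau W_d(P_{R'''},P_T)$, where $W_d$ is the class-wise Wasserstein distance.

We put $s=\tau\rho$. We write $\kappa(x)$ for $\exp(c(\log\log x)^2)=x^{o(1)}$, where the absolute constant $c$ may change between occurrences. All proofs are in Appendix A.

**Definition 1 (Moment mismatch).** Let $\Delta_{j,y}=\mathbb E_T[z^{\otimes j}\mid y]-\mathbb E_{R'''}[z^{\otimes j}\mid y]$, and
$$\Gamma_k=\sum_y P_T(y)\Big(\sum_{j=1}^k\frac{(k/4)^j}{j!\,\rho^{2j}}\|\Delta_{j,y}\|_F^2\Big)^{1/2}.$$

Thus $\Gamma_k=0$ exactly when the class-wise moments agree up to order $k$. Mean and covariance matching is the case $k=2$.

### 3.1 Bounding transferability using moments

**Theorem 1.** *Under Assumption 1, for every $k\ge1$,*
$$\mathcal L_T^*\le\mathcal B+\underbrace{\frac{2s}{\sqrt k}\,\Gamma_k}_{\text{moment mismatch}}+\underbrace{\frac{2s(s+2)}{k}}_{\text{residual}}.$$

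The moment tensors need not be formed. Expanding the kernel $\exp(\frac k4(z\cdot z'/\rho^2-1))$ shows that $\Gamma_k$ is at most $e^{k/8}$ times the class-averaged maximum mean discrepancy (MMD) for this kernel. In particular, an MMD of $2^{-k}$ makes the mismatch term smaller than the residual.

Slightly beyond order $s^2$, the residual is far smaller.

**Theorem 2.** *There are absolute constants $c,c'>0$ such that, under Assumption 1, if $s\ge1$, $k\ge c's^2\log K_R$ and $\Gamma_k=0$, then*
$$\mathcal L_T^*\le\mathcal B+e^{-ck/s}.$$

The proof approximates the multiclass loss by polynomials at the same exponential rate, up to a constant, as the one-dimensional logistic loss. The number of classes affects only the degree at which this rate begins.

### 3.2 Tasks that statistics cannot separate

Better statistics than moments might seem to offer a way around the residual. Our main result rules this out. As with means and covariances, the statistics are fixed before the tasks are given.

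**Theorem 3.** *Let $k$ be sufficiently large, $1\le m\le k$, $d\ge\kappa(k)k$ and $\rho>0$. Fix any $2^k$ real functions on the ball of radius $\rho$, and any positive semidefinite kernel $\mathcal K$ on it with $\mathcal K(z,z)\le1$. There is an instance satisfying Assumption 1, with $A=I$, $C\equiv1$, deterministic $B$, and*
$$K_T=2^m,\qquad \log K_R\le\kappa(k)m,\qquad s\le\kappa(k)\sqrt{km},$$
*such that:*

1. *The label mismatch is zero and $\mathcal B\le m/\log k$.*
2. *The target label is uniform and independent of the features. Hence every classifier has target loss at least $m\log2$.*
3. *In each class, $R'''$ and $T$ have the same moments up to order $k$ and the same means for all the given functions. Their MMD for $\mathcal K$ is at most $2^{-k}$.*

A mismatch computed from these statistics is zero, so the resulting score predicts a vanishing fraction of the chance-level loss. Minimizing over $A,B,C$ can only lower that prediction. Yet no classifier beats chance on the target.

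Theorem 3 uses $B$ to merge classes, while the main experiments of [1] fix $B$ to a permutation. Order $s^{2-o(1)}$ is necessary in that setting too.

**Corollary 1.** *For sufficiently large $k$ and every $m\ge1$, there is an instance satisfying Assumption 1 with $A=I$, $B=I$, $C\equiv1$, $\log K_R\le\kappa(k)m$ and $s\le\kappa(k)m\sqrt k$, in which $\Gamma_k=0$ and $\mathcal B\le3m/\log k$, but every classifier has target loss at least $m\log2$.*

### 3.3 The optimal residual

**Definition 2 (Residual).** $\mathrm{Res}(s,k)$ is the supremum of $\mathcal L_T^*-\mathcal B$ over all instances satisfying Assumption 1 with $\tau\rho\le s$ and $\Gamma_k=0$.

**Theorem 4.** *For sufficiently large $s$ and all $1\le k\le s^2/\kappa(s)$,*
$$\frac1{\kappa(s)}\cdot\frac{s^2}{k+s}\ \le\ \mathrm{Res}(s,k)\ \le\ \frac{8s^2}{k+s}.$$

There are therefore three regimes, up to factors $s^{o(1)}$:

- Up to order $s$, moments do not improve on the trivial residual $2s$.
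- Between orders $s$ and $s^2$, the residual is $s^2/k$.
- Beyond order $s^2\log K_R$, it is exponentially small.

Corollary 1 with $m=1$ has $\log K_R=s^{o(1)}$. Together with Theorem 2, it gives the transition announced in Sec. 1, even for linear classifiers without merging.

Moments are also nearly the best statistics. Order $k$ uses at most $(d+1)^k$ of them, so $N>d$ statistics achieve a residual $O(s^2\log(d+1)/\log N)$ for $s\ge1$. By Theorem 3, when $s\le\log N\le s^2/\kappa(s)$ and $d\ge s^2$, no $N$ statistics achieve less than $s^{2-o(1)}/\log N$.

## 4 Conclusion

Task-relatedness can be computed from statistics with a dimension-free guarantee. We determined the residual of that guarantee up to a subpolynomial factor and showed that no choice of statistics avoids it.

**Limitations.** The lower bounds are asymptotic and worst-case, so they do not conflict with the experiments of [1], where $\tau$ is small. The factor $\kappa$ is not optimized. For $B=I$ we determine the threshold $s^{2\pm o(1)}$, but below it our bounds on the residual are $s^{1-o(1)}/\sqrt k$ and $O(s^2/(k+s))$, which do not match.

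## References

[1] A. Mehra, Y. Zhang, J. Hamm. Understanding the transferability of representations via task-relatedness. NeurIPS 2024; arXiv:2307.00823.

[2] A. Tran, C. Nguyen, T. Hassner. Transferability and hardness of supervised classification tasks. ICCV 2019.

[3] W. Zellinger, B. Moser, S. Saminger-Platz. On generalization in moment-based domain adaptation. Ann. Math. Artif. Intell., 2021.

[4] S. Shalev-Shwartz, O. Shamir, K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. SIAM J. Comput., 2011.

[5] A. Daniely, N. Linial, S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. COLT 2014.

[6] D. Newman, H. Shapiro. Jackson's theorem in higher dimensions. In *On Approximation Theory*, 1964.

[7] G. Chandrasekaran, A. Klivans, L. L. Lee, K. Stavropoulos. Learning neural networks with distribution shift: efficiently certifiable guarantees. arXiv:2502.16021.

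[8] A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. CRYPTO 2016.

[9] M. Bun, J. Thaler. A nearly optimal lower bound on the approximate degree of AC⁰. FOCS 2017.

[10] A. Sherstov. The approximate degree of DNF and CNF formulas. STOC 2022.

[11] R. Špalek. A dual polynomial for OR. Preprint, 2008.

[12] A. Razborov, A. Sherstov. The sign-rank of AC⁰. SIAM J. Comput., 2010.

[13] A. Ambainis. Polynomial degree and lower bounds in quantum complexity: collision and element distinctness with small range. Theory Comput., 2005.

[14] A. Sherstov. The pattern matrix method. SIAM J. Comput., 2011.

[15] K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. Combinatorica, 1987.

# Appendix

## A Proofs for Sec. 3

### A.1 Bounding transferability using moments (Sec. 3.1)

For a class $y$ of positive probability, the loss of $h_{R'''}$ is $f_y=F-F_y$, where
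$$F(z)=\log\sum_je^{a_j\cdot z+\beta_j},\qquad F_y(z)=\log\sum_jB_{yj}e^{a_j\cdot z+\beta_j}.$$
The gradient of each of $F,F_y$ is the mean of a distribution on the vectors $a_j$, and the Hessian is its covariance. The trace of this covariance is $\frac12\mathbb E\|a-a'\|^2\in[0,\tau^2/2]$, for independent draws $a,a'$. Hence
$$\|\nabla f_y\|\le\tau,\qquad|\operatorname{tr}\nabla^2f_y|\le\tau^2/2.\tag{2}$$
By (1), it suffices to bound $\mathbb E_T[f_y\mid y]-\mathbb E_{R'''}[f_y\mid y]$ and average over $y$. Below, $g$ is a standard Gaussian vector and $\|\cdot\|_2$ is the Gaussian $L^2$ norm.

**Proof of Theorem 1.** Put $\sigma=2\rho/\sqrt k$ and $\tilde f(z)=\mathbb Ef_y(z+\sigma g)$. The heat equation and (2) give $|\tilde f-f_y|\le\sigma^2\tau^2/4=s^2/k$.

Let $b_\alpha$ be the coefficients of $g\mapsto f_y(\sigma g)$ in the orthonormal Hermite basis. The Hermite generating function and (2) give
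$$\tilde f(z)=\mathbb E\big[f_y(\sigma g)e^{g\cdot z/\sigma-\|z\|^2/(2\sigma^2)}\big]=\sum_\alpha b_\alpha\frac{(z/\sigma)^\alpha}{\sqrt{\alpha!}},\qquad\sum_\alpha|\alpha|b_\alpha^2\le\sigma^2\tau^2=\frac{4s^2}k.$$
Let $P$ be the part of degree at most $k$. For $\|z\|\le\rho$, Cauchy–Schwarz and $j!\ge e(j/e)^j$ yield
$$|\tilde f(z)-P(z)|\le\frac{2s}{\sqrt k}\Big(\sum_{j>k}\frac{(k/4)^j}{j\cdot j!}\Big)^{1/2}\le\frac{2s}k\Big(e^{-1}\sum_{j\ge2}(e/4)^j\Big)^{1/2}\le\frac{2s}k.$$
So replacing $f_y$ by $P$ in both tasks costs at most $2s(s+2)/k$. By Cauchy–Schwarz again, the two conditional means of $P$ differ by at most
$$\frac{2s}{\sqrt k}\Big(\sum_{j=1}^k\frac{\|\Delta_{j,y}\|_F^2}{j!\,\sigma^{2j}}\Big)^{1/2}.$$
Averaging over $y$ finishes the proof. ∎

**Lemma 1.** *There are absolute constants $c,c'>0$ with the following property. Let $F(z)=\log\sum_{j\le K}e^{a_j\cdot z+\beta_j}$ with all $\|a_j\|\le1$. If $s\ge1$ and $k\ge c's^2\log(4K)$, then some polynomial of degree at most $k$ is within $\frac14e^{-ck/s}$ of $F$ on the ball of radius $s$.*

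*Proof.* Assume $F(0)=0$, and let $p\ge1$ be an integer chosen at the end. We approximate $F$ by an entire function of controlled growth, and then truncate its Taylor series.

**Local analyticity.** Fix a real $z$, and draw $a$ from the softmax distribution at $z$. Then
$$F(z+u)-F(z)=\log\Big(1+\sum_{i\ge1}\frac{\mathbb E(a\cdot u)^i}{i!}\Big).$$
The expansion of the right side is majorized by the series of $-\log(2-e^x)$, which is less than $2$ at $x=1/2$. So the right side is holomorphic and bounded by $2$ for complex $u$ with $\max_j|a_j\cdot u|\le1/2$.

We also have $\|\mathbb Ea^{\otimes i}\|_F\le1$. Frobenius norms multiply under tensor products and do not increase under symmetrization. The same majorant therefore gives
$$\|\nabla^pF(z)\|_F\le2^{p+1}p!.\tag{3}$$

**Extrapolation.** Put $\sigma^{-2}=8\cdot10^4\log(4K)$. The event
$$\mathcal E=\{\max_j|a_j\cdot g|\le\sqrt{2\log(4K)}\}$$
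has probability at least $1/2$. On $\mathcal E$, the function $t\mapsto F(z+t\sigma g)-F(z)$ is holomorphic and bounded by $2$ for $|t|\le100$. Its Taylor polynomial of degree $p$ thus has error at most $50^{-p}$ on $[0,2]$.

Let $t_i=1+i/p$ for $0\le i\le p$, and let $\gamma_i$ be the Lagrange weights that evaluate at $0$ from these nodes. Then
$$\sum_i|\gamma_i|\le\sum_i\frac{(2p)^p}{i!(p-i)!}\le(4e)^p\le11^p.$$
Consequently, on $\mathcal E$ and for every real $z$,
$$\Big|F(z)-\sum_i\gamma_iF(z+t_i\sigma g)\Big|\le(11/50)^p.\tag{4}$$

**A polynomial weight.** Let $n=2p+\lceil p^2/\log(4K)\rceil$ and $G(g)=F(z+t_i\sigma g)$. By (3), the Hermite components $G_j$ satisfy
$$\sum_jj(j-1)\cdots(j-p+1)\|G_j\|_2^2=\mathbb E\|\nabla^pG\|_F^2\le4(4\sigma p)^{2p}.$$
So the part of $G$ of degree above $n$ has norm at most $2(4\sigma p\sqrt{2/n})^p\le2\cdot50^{-p}$.

Let $\chi=1_{\mathcal E}/\Pr(\mathcal E)$, and let $q$ be its projection onto polynomials of degree at most $n$. Then $\|q\|_2\le\|\chi\|_2\le\sqrt2$ and $|\mathbb E(\chi-q)G|\le2\sqrt2\cdot50^{-p}$. Define
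$$f(z)=\sum_i\gamma_i\,\mathbb E[q(g)F(z+t_i\sigma g)].$$
Averaging (4) against $\chi$ gives $|f-F|\le(1+2\sqrt2)(11/50)^p\le4^{1-p}$ on all of $\mathbb R^d$.

**Growth and truncation.** With $b=t_i\sigma$ and $v=z/b$,
$$\mathbb E[q(g)F(z+bg)]=\mathbb E\big[F(bg)\,q(g-v)e^{g\cdot v-v\cdot v/2}\big],$$
which is entire in $v\in\mathbb C^d$. Since $0\le\operatorname{tr}\nabla^2F\le1$ and $F$ is $1$-Lipschitz, the heat equation and the Gaussian Poincaré inequality give $\|F(bg)\|_2\le b^2/2+b\le1$. A Gaussian shift gives
$$\|q(g-v)e^{g\cdot v-v\cdot v/2}\|_2=e^{\|v\|^2/2}\|q(g+\bar v)\|_2\le\sqrt2\,e^{\|v\|^2/2+\sqrt n\|v\|}.$$
The inequality follows from Taylor's formula, because $\|\partial_uP\|_2\le\sqrt n\,\|u\|\,\|P\|_2$ for polynomials $P$ of degree at most $n$.

Hence, on the complex ball of radius $2s$,
$$|f|\le\sqrt2\cdot11^p\,e^{2s^2/\sigma^2+2s\sqrt n/\sigma}\le M:=e^{c_1(s^2\log(4K)+sp)}$$
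for an absolute constant $c_1$. Apply Cauchy's estimate to $t\mapsto f(tz)$ on $|t|\le2$. It shows that the Taylor polynomial of $f$ of degree $k$ has error at most $M2^{-k}$ for $\|z\|\le s$.

Take $c'\ge8c_1$ and $p=\lfloor k/(8c_1s)\rfloor$, so that $M\le e^{k/4}$. The total error is at most $4^{1-p}+e^{-0.4k}$. Since $k/s\ge c'$, the lemma follows for large $c'$ and small $c$. ∎

**Proof of Theorem 2.** Rescale so that $\tau=1$ and $\rho=s$. Subtract $a_1$ from every $a_j$, which leaves $f_y$ unchanged. Lemma 1, applied to $F$ and $F_y$, gives a polynomial of degree at most $k$ within $\frac12e^{-ck/s}$ of $f_y$. Its conditional means under the two tasks agree. ∎

### A.2 Hiding many bits behind short certificates (Sec. 3.2)

A *term* is a conjunction of literals on distinct variables. Its *width* is the number of literals.

**Definition 3.** An *$(n,q,w,\eta)$-encoding* of $m$ bits consists of distributions $D_y$ on $n$-bit strings, for $y\in\{0,1\}^m$, and families $\mathcal T_{i,b}$ of terms of width at most $w$, for $i\le m$ and $b\in\{0,1\}$. Call a string *good for $y$* if:

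- for each $i$, it satisfies some term of $\mathcal T_{i,y_i}$ and no term of $\mathcal T_{i,1-y_i}$;
- satisfied terms with different indices $i$ use disjoint variables.

We require that all $D_y$ have the same moments of order less than $q$, and that a sample from $D_y$ is good for $y$ with probability at least $1-\eta$.

The next lemma is a variant of the dual polynomial for OR in [11].

**Lemma 2.** *There is an absolute constant $c_0$ such that, for every integer $L\ge1$, there are distributions $G_0,G_1$ on $\{0,\dots,3L^2\}$ with equal moments up to order $L$, means at most $c_0$, $G_0(0)\ge1/c_0$ and $G_1(0)=0$.*

*Proof.* On the nodes $\{0,1,4,\dots,L^2\}\cup\{2,3\}$, take the divided-difference weights $\psi(x)\propto1/\prod_{x'\ne x}(x-x')$, normalized by $\psi(0)=1$. They annihilate polynomials of degree at most $L+1$. For $1\le i\le L$,
$$|\psi(i^2)|=\frac{L!^2}{(L-i)!(L+i)!}\cdot\frac{12}{|(i^2-2)(i^2-3)|}\le\frac{12}{|(i^2-2)(i^2-3)|}.$$
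So $\sum_i(1+i^2)|\psi(i^2)|=O(1)$. The equations $\sum\psi(x)=\sum x\psi(x)=0$ then bound $\psi(2)$ and $\psi(3)$. The positive and negative parts of $\psi$ have equal mass, between $1$ and $O(1)$. Normalize them to obtain $G_0$ and $G_1$. ∎

**Lemma 3.** *Let $t,L\ge1$ be integers with $n\le2^t$ and $qL^3\le n$. An $(n,q,w,\eta)$-encoding of $m$ bits yields an $(n',qL,O(t^2w),\eta+2^{-t})$-encoding of $m$ bits with $n\le n'=O(t^2n)$.*

*Proof.* Put $q'=qL$.

**From bits to counters.** Draw $x\sim D_y$. Give each of the $2n$ literals $r=c_1t$ counters, where $c_1$ is a large integer. Given $x$, draw the counters independently, from $G_1$ if the literal is true and from $G_0$ otherwise. Let $U_y$ be the law of the resulting vector $u$ of $S=2nr$ counters, and let $|u|$ be their sum.

A literal *fires* if all its counters are nonzero. True literals always fire. Some false literal fires with probability at most $n(1-1/c_0)^r\le2^{-t-1}$. Call $u$ *good* if the firing literals are exactly the true literals of a string that is good for $y$. This has probability at least $1-\eta-2^{-t-1}$.

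Consider a monomial in $u$ of degree less than $q'$. Its conditional mean given $x$ depends on a bit only if its degree in that bit's counters exceeds $L$. There are fewer than $q$ such bits. So all $U_y$ have the same moments of order less than $q'$.

**Bounding the sum.** Using $e^v\le1+2v$ on $[0,1]$, we get $\mathbb Ee^{|u|/(3L^2)}\le e^{2c_0S/(3L^2)}$. Put $\theta=c_2nt$ for a large integer $c_2$. Since $n\le2^t$, every $v\ge\theta$ satisfies $\log((1+2v)(1+S))\le v/(6n)$. Since also $1\le q'\le n/L^2$,
$$\mathbb E\Big[1_{|u|>\theta}\big((1+2|u|)(1+S)\big)^{q'}\Big]\le\mathbb E\big[1_{|u|>\theta}\,e^{|u|/(6L^2)}\big]\le e^{(4c_0S-\theta)/(6L^2)}\le e^{-4t}.\tag{5}$$

Let $\Lambda=\{\alpha\in\mathbb Z_{\ge0}^S:|\alpha|<q'\}$, so $|\Lambda|\le(1+S)^{q'}$. For a polynomial $P$ of degree less than $q'$, Newton's forward difference formula is
$$P(u)=\sum_{\alpha\in\Lambda}\binom u\alpha\Delta^\alpha P(0).$$
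It writes $P(u)=\int P\,d\zeta_u$, where $\zeta_u$ is a signed measure on $\Lambda$ with total variation at most $\sum_{j<q'}\binom{|u|}j2^j\le(1+2|u|)^{q'}$.

By (5), $\bar\zeta_y=\mathbb E_{U_y}[1_{|u|>\theta}\zeta_u]$ has total variation at most $e^{-4t}/|\Lambda|$. Therefore
$$U'_y=\frac{U_y|_{\{|u|\le\theta\}}+\bar\zeta_y+e^{-4t}\,\mathrm{Unif}(\Lambda)}{1+e^{-4t}}$$
is a probability distribution on $\{|u|\le\theta\}$. Its moments of order less than $q'$ do not depend on $y$. It is good with probability at least $1-\eta-2^{-t-1}-2e^{-4t}\ge1-\eta-2^{-t}$.

**From counters to bits.** Draw $u\sim U_y'$. List the name of each counter as many times as its value, pad with blanks to length $\theta$, and permute uniformly at random. Write each entry with $O(t)$ bits. This defines the new distribution for $y$.

Given $u$, the probability that $j$ specified positions hold specified entries is a product of falling factorials of the counts, divided by $\theta(\theta-1)\cdots(\theta-j+1)$. The count of blanks is $\theta-|u|$, so this is a polynomial of degree at most $j$ in $u$. Hence the new distributions have equal moments of order less than $q'$.

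Form the new terms for $(i,b)$ as follows. Choose an old term of $\mathcal T_{i,b}$ and distinct list positions for all counters of its literals. Require each position to hold the name of its counter. The width is $O(wrt)$.

Suppose $u$ is good, with associated string $x$. An old term is satisfied by $x$ exactly when some new term derived from it is satisfied. Satisfied old terms with different $i$ use disjoint variables and hence disjoint counters. A list position holds only one name, so the corresponding satisfied new terms use disjoint positions. The new string is therefore good for $y$. ∎

From now on $k$ is sufficiently large and $\kappa=\kappa(k)$.

**Lemma 4.** *For $1\le m\le k$, there is an $(n,10k,w,1/k)$-encoding of $m$ bits with $n\le\kappa k$ and $w\le\kappa$.*

*Proof.* Start with $y$ padded by zeros to length $n_0=160k$, and let $\mathcal T_{i,b}$ consist of the literal $x_i=b$. This is an $(n_0,1,1,0)$-encoding. Apply Lemma 3 repeatedly, with $t=\lceil2\log_2k\rceil$ and $L=\lfloor(n_0/q)^{1/3}\rfloor$.

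Each step replaces $v=n_0/(8q)$ by at most $v^{2/3}$. After $O(\log\log k)$ steps we have $v\le2$, that is, $q\ge10k$. Length and width have grown by a factor at most $t^{O(\log\log k)}\le\kappa$. In particular, every length is at most $k^2\le2^t$, as Lemma 3 requires. The total error is $O(k^{-2}\log\log k)\le1/k$. ∎

### A.3 Matching arbitrary statistics (Sec. 3.2)

We now write the bits of encoded strings as $\pm1$.

**Lemma 5.** *Let $n,w$ be as in Lemma 4. Fix $2^k$ functions on $\{\pm1\}^{2n}$ and a positive semidefinite kernel with diagonal at most $1$. There is a $(2n,k+1,w,2/k)$-encoding $(Q_y)$ of $m$ bits such that each given function has the same mean under all $Q_y$, and $\mathrm{MMD}(Q_y,Q_0)\le2^{-k}$ for all $y$.*

*Proof.* We use the masking of [14]. Index the $2n$ coordinates by $[n]\times\{1,2\}$, and choose $V\in\{1,2\}^n$ and $\xi\in\{\pm1\}^n$ uniformly. Given $x\sim D_y$, set $X_{p,V_p}=\xi_px_p$ and draw the other coordinates uniformly. Let $\tilde D_y$ be the law of $X$ for fixed $V,\xi$. The terms transfer by substituting $x_p=\xi_pX_{p,V_p}$.

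Identify measures with their densities with respect to the uniform distribution, and take norms and inner products in that distribution. Put $\psi_y=\tilde D_y-\tilde D_0$. For any function $\phi$,
$$\langle\psi_y,\phi\rangle=\sum_{S\subseteq[n],\,|S|\ge10k}\hat\phi(\{(p,V_p):p\in S\})\;\xi^S\;(\mathbb E_{D_y}x^S-\mathbb E_{D_0}x^S).$$
Averaging the square over $\xi$ removes the cross terms. A given set of $j$ coordinates is selected by $V$ with probability at most $2^{-j}$. Thus
$$\mathbb E_{V,\xi}\langle\psi_y,\phi\rangle^2\le4\cdot2^{-10k}\|\phi\|_2^2.\tag{6}$$

Let $\Pi$ be the orthogonal projection onto the span of the given functions and the polynomials of degree at most $k$. Since $\psi_y$ is orthogonal to those polynomials, $\|\Pi\psi_y\|_2^2$ is a sum of at most $2^k$ squared inner products with fixed unit vectors. The kernel has an expansion $\sum_e\phi_e(X)\phi_e(X')$ with $\sum_e\|\phi_e\|_2^2\le1$. By (6), some choice of $V,\xi$ satisfies
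$$\sum_y\big(\|\Pi\psi_y\|_2^2+\mathrm{MMD}(\tilde D_y,\tilde D_0)^2\big)\le2^m(2^k+1)\cdot4\cdot2^{-10k}\le9\cdot2^{-8k}.$$
Fix this choice. The function $\nu=\sum_y|\Pi\psi_y|$ has mass $b\le3\cdot2^{-3k}$. Define
$$Q_y=\frac{\tilde D_y-\Pi\psi_y+\nu}{1+b}.$$
Since $\Pi\psi_y$ has mean zero, $Q_y$ has mass one. It dominates $\tilde D_y/(1+b)$, so it is a probability distribution with error at most $1/k+b\le2/k$.

Moreover, $Q_y-Q_0=(\psi_y-\Pi\psi_y)/(1+b)$ is orthogonal to the range of $\Pi$, which gives exact matching. Finally,
$$\mathrm{MMD}(Q_y,Q_0)\le\mathrm{MMD}(\tilde D_y,\tilde D_0)+\|\Pi\psi_y\|_1\le6\cdot2^{-4k}\le2^{-k}.\qquad∎$$

### A.4 Constructing the tasks (Sec. 3.2)

**Proof of Theorem 3.** Embed the cube by $z=\rho X/\sqrt{2n}$, padded with zeros. Apply Lemma 5 to the restrictions of the given functions and kernel. The reference label will be a tuple of certificates, one for each bit of $y$.

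**Scores.** Let $\mathcal T_i$ be the disjoint union of $\mathcal T_{i,0}$ and $\mathcal T_{i,1}$. Its size is at most $M=2(4n+1)^w$. Put
$$J=1+\log(4mM),\qquad\delta=\frac1{8\log M\log k},\qquad\lambda=\frac{\log(4M\log k)}\delta.$$
Each of $\log M$, $J$ and $\lambda$ is at most $\kappa$.

Give every term $j$ of every $\mathcal T_i$ an independent $\mathrm{Exp}(1)$ priority $E_j$. With probability at least $3/4$, all priorities are at most $J-1$.

For a good string, call $i$ *tied* if it satisfies at least two terms of $\mathcal T_i$ and their two largest priorities differ by less than $\delta$. By memorylessness, this has probability at most $\delta$ over the priorities. Draw $y$ uniformly and $X\sim Q_y$, counting ties only when $X$ is good for $y$. By Markov's inequality, we can fix distinct priorities, all at most $J-1$, for which the expected number of tied indices is at most $2\delta m$.

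Let $v_j(X)$ be the number of literals of $j$ that $X$ violates, and define the affine score
$$g_j(X)=\lambda\,(E_j-Jv_j(X)).$$
Satisfied terms have score at least $0$. All other terms have score at most $-\lambda$.

**The reference task.** Draw $y$ uniformly and $X\sim Q_y$. If $X$ is good for $y$, its label is $(j_1,\dots,j_m)$, where $j_i$ has the highest score in $\mathcal T_i$. Then $j_i\in\mathcal T_{i,y_i}$, and these $m$ terms use disjoint variables. If $X$ is not good, assign a fixed label that arises from a good string for the same $y$.

The classes are the tuples that occur, so $2^m\le K_R\le M^m$. The linear classifier $h_R$ gives a tuple the logit $\sum_ig_{j_i}(X)$.

By disjointness, each logit has gradient norm at most $\frac12\lambda J\sqrt{mw}$ in $X$. Since $\|X\|=\sqrt{2n}$, parts (i) and (ii) of Assumption 1 hold with
$$s\le\lambda J\sqrt{2nmw}\le\kappa\sqrt{km}.$$

Enlarging the softmax denominator to all tuples bounds the loss by
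$$\sum_{i=1}^m\log\sum_{j\in\mathcal T_i}e^{g_j(X)-g_{j_i}(X)}.$$
The $i$-th summand is at most:

- $Me^{-\lambda\delta}=1/(4\log k)$, if $X$ is good and $i$ is not tied;
- $\log M$, if $X$ is good and $i$ is tied;
- $\log M+\lambda J(w+1)\le\kappa$, if $X$ is not good.

Hence
$$\mathcal L_R(h_R)\le\frac m{4\log k}+2\delta m\log M+\frac{2\kappa m}k\le\frac m{\log k}.$$
Replacing $h_R$ by a better linear classifier satisfying Assumption 1(i) only lowers this loss.

**The target task.** Let $B$ send a tuple to the string $y$ with $j_i\in\mathcal T_{i,y_i}$ for all $i$. This map is deterministic, so the label mismatch vanishes and item 1 follows. In $R'''$, the label $y$ is uniform and $X\sim Q_y$.

In $T$, let $y$ be uniform and let $X\sim Q_0$ independently. The priors agree, item 2 holds by construction, and item 3 is Lemma 5. ∎

**Proof of Corollary 1.** Take the preceding construction for one bit, and use features $(X^1,X^2)$. The label is $(e,j)$, with $e$ uniform in $\{1,2\}$. The pair $(X^e,j)$ is distributed as a reference example conditioned on $y=1$. The other block is independent, with law $Q_0$ in the new reference task and $Q_1$ in the new target task.

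Given the label, the mean of a monomial factors over the two blocks, so $\Gamma_k=0$. In the target, the features have law $Q_1\otimes Q_1$ whatever $e$ is. Every classifier therefore has target loss at least $\log2$.

Give class $(e,j)$ the logit $g_j(X^e)$. On the reference, the classes of the correct block contribute loss at most $2/\log k$. All classes use terms of $\mathcal T_{1,1}$. So if both blocks are good, the classes of the other block add at most $Me^{-\lambda}\le1/(4\log k)$. Otherwise, an event of probability at most $4/k$, they add at most $\kappa$. The reference loss is thus at most $3/\log k$, with $s\le\kappa\sqrt k$ and at most $2M$ classes.

For general $m$, concatenate $m$ independent copies and add their logits. The moments still match. Losses and conditional entropies add, while $\tau$ and $\rho$ each grow by a factor $\sqrt m$. ∎

### A.5 The optimal residual (Sec. 3.3)

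**Proof of Theorem 4.** By (2), each $f_y$ varies by at most $2s$ on the ball, so $\mathrm{Res}(s,k)\le2s$. For $s\ge1$, Theorem 1 gives $\mathrm{Res}(s,k)\le6s^2/k$. Together these give $(k+s)\,\mathrm{Res}(s,k)\le8s^2$.

For the lower bound, let $k'=\lceil k+s\rceil$, and let $\kappa'$ be the factor in Theorem 3 at order $k'$. Put $m=\lfloor s^2/(\kappa'^2k')\rfloor$. If the constant in $\kappa(s)$ is large enough, then $1\le m\le s\le k'$. Theorem 3 gives an instance with $\tau\rho\le s$, $\Gamma_k=0$ and
$$\mathcal L_T^*-\mathcal B\ge m\Big(\log2-\frac1{\log k'}\Big)\ge\frac m2\ge\frac{s^2}{\kappa(s)(k+s)}.\qquad∎$$
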